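\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal G}
\newcommand{\USCM}{\mathrm{USCM}}
\newcommand{\SCM}{\mathrm{SCM}}

\begin{document}
\title{Minimax limits of segmentation covering for closely spaced change points in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{wls} score detectors of closely spaced change points by the unweighted segmentation covering metric (USCM), the average over true segments of the best Jaccard overlap with a detected segment. This article studies the largest expected score that a randomized procedure can guarantee as the sample size $T$ grows. The noise is independent standard Gaussian, every jump is at least a fixed known $\delta$, and every segment has length at least $\Delta$. The optimal USCM tends to $1$ when $\Delta\delta^2\ge(2+\epsilon)\log T$. Below this threshold it has infinitely many plateaus: with $L_k$ the $k$-fold logarithm of $T$, it tends to $1/(2k+1)$ when $(2+\epsilon)L_{k+1}\le\Delta\delta^2\le(2-\epsilon)L_k$. For fixed $\Delta$ it is asymptotic to $1/(2\log^*T)$, where $\log^*$ is the iterated logarithm. In these regimes we also find the limiting Pareto frontier between USCM and the false positive rate. For the usual length-weighted metric, we find the rate and its constant when $\Delta\delta^2/(2\log T)$ has a limit below $1$. If $\Delta=o(\log T)$, the optimal weighted score is asymptotic to $2\log\log T/\log T$, only twice what can be guaranteed without looking at the data.
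\end{abstract}

\section{Introduction}
\label{sec:intro}

When change points lie close together, some of them cannot be found, and it is natural to judge a method by a score that gives partial credit. The segmentation covering metric (SCM) is such a score. It comes from image analysis \citep{arbelaez} and was adopted for change points by \citet{vdb}. Because it weights segments by length, it nearly ignores short ones. \citet{wls} therefore evaluate their DCI algorithm by an unweighted version, USCM, which has a counterpart in computer vision \citep{silberman}. In their simulations DCI scores $0.522$, and the best of twelve methods scores $0.600$. This raises the question of how high a score any method can guarantee.

The optimality theory for changes in a Gaussian mean mostly concerns other criteria. A short bump of length $\Delta$ and height $\delta$ becomes detectable at $\Delta\delta^2=2\log T$ \citep{adh,cw}, and \citet{empw} extend this to dependent Gaussian noise. Many sparse signals become jointly detectable at the boundary of \citet{ingster}, which is attained by higher criticism \citep{dj}. For multiple changes, \citet{fms} and \citet{wyr} give conditions for consistent recovery, and \citet{verzelen} characterize the changes that can be found in the presence of undetectable ones. The work closest to our impossibility results is that of \citet{dw}, who add many weak changes to a signal to obtain sharp limits for procedures that control the false discovery rate. These results say when changes can be detected and how accurately they can be located. They do not give the best partial credit below the detection threshold, and to our knowledge no minimax value is known there for either covering metric.

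This article makes three contributions, all for a fixed known minimum jump $\delta$, independent standard Gaussian noise and randomized procedures. First, the classical threshold is only the first of infinitely many. As $\Delta\delta^2$ falls through
\[
2\log T,\qquad 2\log\log T,\qquad 2\log\log\log T,\qquad\dots,
\]
the limit of the best worst-case expected USCM falls from $1$ to $\frac13$, $\frac15$, $\frac17,\dots$. The cause is that an undetectable bump can hide shorter bumps, which can hide shorter ones in turn. On each plateau we also find the price of a bound on the false positive rate. Second, for fixed spacing no procedure keeps its worst-case USCM away from zero, and the optimal value is asymptotic to $1/(2\log^*T)$. This result extends to Gaussian noise with a well-conditioned covariance. Third, we find the sharp rate for the weighted metric strictly below the classical threshold. It has order $\log\log T/\log T$, with a constant given by Ingster's boundary.

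Section~\ref{sec:main} gives the model, the limits and the procedures that attain them. Section~\ref{sec:impl} discusses what the limits mean for performance evaluation, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app}.

\section{Covering Metrics and Asymptotic Properties}
\label{sec:main}

We observe $y_t=\mu_t+\varepsilon_t$ for $t=1,\dots,T$. Intervals are sets of integers, with $(u,v]=\{u+1,\dots,v\}$. A change point is an index $\eta$ with $\mu_\eta\ne\mu_{\eta+1}$. The maximal intervals on which $\mu$ is constant are its \emph{segments}, and they form a partition $\G=\G(\mu)$. A \emph{procedure} is a possibly randomized map from $y$ to a partition $\hat\G$ of $(0,T]$ into intervals, which we call \emph{cells}. It may depend on $T$ and on the parameters $\Delta,\delta$ below.

\subsection{Model and Assumptions}

\begin{assumption}\label{as:iid}
The $\varepsilon_t$ are independent $N(0,1)$ variables.
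\end{assumption}

\begin{assumption}\label{as:dep}
The vector $\varepsilon$ is centered Gaussian. The eigenvalues of its covariance matrix lie in an interval $[c_1,c_2]\subset(0,\infty)$ that does not depend on $T$.
\end{assumption}

Assumption~\ref{as:dep} includes Assumption~\ref{as:iid} and stationary Gaussian AR(1) noise. The next assumption is in force throughout.

\begin{assumption}\label{as:sig}
The number $\delta>0$ is fixed, and $\Delta=\Delta_T\in\{1,\dots,T\}$. The mean belongs to the set $\Theta$ of vectors whose segments all have length at least $\Delta$ and whose jumps all have absolute value at least $\delta$. In particular, constant vectors belong to $\Theta$.
\end{assumption}

\begin{definition}
Let $J(A,C)=|A\cap C|/|A\cup C|$ and $J(A,\G')=\max_{C\in\G'}J(A,C)$. The covering metrics are
\[
\USCM(\G,\G')=\frac1{|\G|}\sum_{A\in\G}J(A,\G'),\qquad
\SCM(\G,\G')=\frac1T\sum_{A\in\G}|A|\,J(A,\G').
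\]
The false positive rate (FPR) of a procedure is the supremum of $P_\mu(|\hat\G|>1)$ over constant $\mu$. For $\alpha\in(0,1]$, put
\[
U^*_\alpha=\sup_{\hat\G:\ \mathrm{FPR}\le\alpha}\ \inf_{\mu\in\Theta}E_\mu\USCM(\G,\hat\G),\qquad
S^*=\sup_{\hat\G}\ \inf_{\mu\in\Theta}E_\mu\SCM(\G,\hat\G).
\]
Thus $U_1^*$ is the unconstrained value. Define $S^{\mathrm{blind}}$ as $S^*$, but over procedures that ignore $y$.
\end{definition}

Write $L_0=T$, $L_{j+1}=\log L_j$ and $\log^*T=\min\{j:L_j\le1\}$. Limits are taken as $T\to\infty$ unless stated otherwise.

\subsection{Asymptotic properties of the optimal scores}

The impossibility results start from a standard kind of bound on the visibility of randomly placed bumps.

\begin{lemma}\label{lem:hide}
Take $n$ disjoint intervals, each containing $Q$ given disjoint intervals of length $\ell$. Choose one of the $Q$ in each, independently and uniformly, and let $B$ be their union. Under Assumption~\ref{as:iid}, for $f\in\mathbb R^T$ and $1<p\le2$, the total variation distance between the laws of $f+\varepsilon$ and $f+\delta\mathbf 1_B+\varepsilon$ satisfies
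\[
\mathrm{TV}^2\le4nQ^{1-p}\exp\{p(p-1)\ell\delta^2/2\}.
\]
\end{lemma}

Nesting $k$ generations of such bumps forces a procedure to divide its effort among $2k+1$ length scales.

\begin{proposition}\label{prop:nest}
Let Assumption~\ref{as:iid} hold and fix $0<a<2/\delta^2$. There is $m_0=m_0(a,\delta)$ with the following property. Let $k\ge1$ and $m\ge m_0$ be integers, and let $\ell_0=T$ and $\ell_j=\lfloor a\log\ell_{j-1}\rfloor$. Suppose that $\ell_j\ge\max(\Delta,m^{2k})$ for $0\le j\le k$. If a procedure has expected USCM $u_0$ at $\mu=0$ and at least $u$ throughout $\Theta$, then
\[
u_0+2ku\le1+20k/\sqrt m .
\]
Consequently,
\begin{equation}\label{eq:upper}
U^*_\alpha\le\min\Big\{\frac\alpha{2k},\frac1{2k+1}\Big\}+\frac{10}{\sqrt m}.
\end{equation}
\end{proposition}

The next two theorems show that this bound is attained.

\begin{theorem}\label{thm:plateau}
Let Assumption~\ref{as:iid} hold, and fix $\alpha\in(0,1]$ and $\epsilon\in(0,1)$.
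\begin{enumerate}
\item[(a)] If $\Delta\delta^2\ge(2+\epsilon)\log T$, then $U^*_\alpha\to1$ and $S^*\to1$.
\item[(b)] If $k\ge1$ is fixed and $(2+\epsilon)L_{k+1}\le\Delta\delta^2\le(2-\epsilon)L_k$, then
\[
U^*_\alpha\longrightarrow\min\Big\{\frac\alpha{2k},\frac1{2k+1}\Big\}.
\]
The upper bound needs only $\Delta\delta^2\le(2-\epsilon)L_k$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:star}
Under Assumption~\ref{as:dep}, for fixed $\Delta$ and fixed $\alpha\in(0,1]$,
\[
U^*_\alpha\sim\frac{\alpha}{2\log^*T}.
\]
\end{theorem}

For the weighted metric, put
\[
\kappa(r)=\begin{cases}\frac12-r,&0\le r\le\frac14,\\[2pt](1-\sqrt r)^2,&\frac14<r<1.\end{cases}
\]
This is Ingster's boundary, written as the exponent of the number of signals of size $\sqrt{2r\log T}$ that can hide among $T$ observations.

\begin{theorem}\label{thm:scm}
Under Assumption~\ref{as:iid}, if $\Delta\delta^2/(2\log T)\to r\in[0,1)$, then
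\[
S^*\sim\frac{\log\log T}{\kappa(r)\log T},\qquad S^{\mathrm{blind}}\sim\frac{\log\log T}{\log T}.
\]
\end{theorem}

\subsection{An algorithm attaining the optimal USCM}
\label{ssec:alg}

The algorithm chooses at random among segmentations of different resolutions. Each rounds block means to a randomly shifted grid, a device known in signal processing as dithering.

\begin{definition}\label{def:Q}
Let $V$ be uniform on $[0,1)$ and independent of $y$. The \emph{color} of a real number $z$ is $\lfloor z/\delta+V\rfloor$. A segment has the color of its value of $\mu$. For an integer $b\le T$, each block $((i-1)b,ib]$, $1\le i\le\lfloor T/b\rfloor$, has the color of its average of $y$. The partition $\mathcal Q_b$ cuts between adjacent blocks of different colors, and nowhere else.
\end{definition}

For $h<H$, list in order the colors of the segments of length at least $h$. A \emph{run} is a maximal string of equal consecutive colors in this list. Let $N(h,H)$ be the number of runs whose segments are all shorter than $H$. The next lemma says that a suitable $\mathcal Q_b$ earns almost one unit of overlap for each such run.

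\begin{lemma}\label{lem:round}
Let Assumption~\ref{as:dep} hold and fix $\gamma>0$. There are constants $H_1,c_0$, depending only on $\gamma,\delta,c_2$, such that the following holds for $H_1\le H\le T+1$. Put $x=\log H$, $h=x^{1+4\gamma}$, $b=\lceil x^{1+3\gamma}\rceil$ and $\mathcal R_H=\mathcal Q_b$. For every $\mu\in\Theta$,
\[
E\sum_{A\in\G}J(A,\mathcal R_H)\ge E\,N(h,H)-c_0x^{-\gamma}|\G|.
\]
If $H=T+1$, the FPR of $\mathcal R_H$ is at most $c_0x^{-\gamma}$.
\end{lemma}

The number $2k+1$ is the sum of the coefficients in the following inequality.

\begin{lemma}\label{lem:count}
Let $T+1=h_0>h_1>\dots>h_k$, and let $n_k$ be the number of segments shorter than $h_k$. For every $\mu\in\Theta$ and every value of $V$,
\[
|\G|\le N(h_1,h_0)+2\sum_{j=2}^kN(h_j,h_{j-1})+2n_k .
\]
\end{lemma}

To recover the shortest segments with the sharp constant $2$, we add a local test. Given an integer $d\le\Delta$, put $b=\lceil d^{3/4}\rceil$ and $w=\lceil d^{1/2}\rceil$. A \emph{window} is an interval $W\subset(0,T]$ of length $2wb$. Divide it into $2w$ blocks of length $b$, with averages $\bar y_1,\dots,\bar y_{2w}$ and overall average $\bar y_W$, and set
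\[
X(W)=\Big(b\sum_{i=1}^{2w}(\bar y_i-\bar y_W)^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:energy}
Under Assumption~\ref{as:iid}, $X(W)$ is distributed as $\|v+\xi\|$, where $\xi$ is standard Gaussian in $\mathbb R^{2w-1}$ and $v$ is deterministic. If $\mu$ is constant on $W$, then $v=0$. If $W\supset(\eta-d+b,\eta+d-b]$ for a change point $\eta$, then $\|v\|^2\ge(1-o(1))d\delta^2$ as $d\to\infty$, uniformly in $T$, $W$ and $\mu\in\Theta$.
\end{lemma}

The next definition borrows from DCI the plan of flagging candidates and then testing each one.

\begin{definition}\label{def:F}
Given $\epsilon>0$ and a large $H\le T$, take $d=\lceil(2+\epsilon)\delta^{-2}\log H\rceil$, with $b,w$ as above. Flag the cuts of $\mathcal Q_b$. For each grid point $ib$, let $W_i$ consist of blocks $i-w+1,\dots,i+w$, shifted inward by whole blocks if needed to fit in the sample. The partition $\mathcal F_H$ keeps a flagged cut $ib$ if $X(W_i)>\sqrt{2w}+\sqrt{2\log H}$.
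\end{definition}

\begin{lemma}\label{lem:fine}
Let Assumption~\ref{as:iid} hold, fix $\epsilon>0$, and suppose that $H\le T$ and $\Delta\delta^2\ge(2+\epsilon)\log H$. As $H\to\infty$, we have $EJ(A,\mathcal F_H)\to1$ uniformly in $T$, in $\mu\in\Theta$ and in segments $A$ with $|A|\le H$. If $H=T$, the FPR of $\mathcal F_H$ tends to $0$.
\end{lemma}

The algorithm for Theorem~\ref{thm:plateau}(b) has two parameters, $\gamma>0$ and $\beta\in(0,1)$. It sets
\begin{equation}\label{eq:h}
h_0=T+1,\qquad h_j=(\log h_{j-1})^{1+4\gamma}.
\end{equation}
It returns $\mathcal R_{h_0}$ with probability $1-\beta$, and each of $\mathcal R_{h_1},\dots,\mathcal R_{h_{k-1}},\mathcal F_{h_k}$ with probability $\beta/k$.

\subsection{An algorithm attaining the optimal SCM}

Here the data serve only to bound the local number of changes, and the remaining scale is guessed. A \emph{dyadic} interval has the form $((i-1)2^j,i2^j]\subset(0,T]$. The first step counts exceedances, in the manner of higher criticism.

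\begin{lemma}\label{lem:test}
Under the conditions of Theorem~\ref{thm:scm}, fix $\kappa'>\kappa(r)$. There is a rule that accepts or rejects each dyadic interval, always accepts singletons, and has the following property. With probability tending to $1$, uniformly over $\Theta$, it accepts every dyadic interval on which $\mu$ is constant and rejects every one that meets more than $T^{\kappa'}+1$ segments.
\end{lemma}

The second step guesses the scale. Choosing a dyadic scale at random is a familiar device in online algorithms. We choose it separately at different locations, which gains a factor of order $\log\log T$.

\begin{definition}\label{def:D}
Given the accepted intervals, $K>1$ and $\gamma\in(0,1/6)$, put $D=\lceil(1-\gamma)^{-2}\log_2K\rceil$. With probability $\gamma$, let $\mathcal D$ be the partition into singletons. Otherwise, start from the maximal accepted intervals, which have depth $0$. A current interval of depth $i$ becomes a cell of $\mathcal D$ with probability $1/(D-i)$, by an independent coin toss, and is otherwise halved into two intervals of depth $i+1$. A current singleton always becomes a cell.
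\end{definition}

\begin{lemma}\label{lem:scale}
Suppose that every dyadic interval on which $\mu$ is constant is accepted, and that no accepted interval meets more than $K$ segments. If $K\ge K_0(\gamma)$, then the expectation over the randomization in Definition~\ref{def:D} satisfies
\[
E\,\SCM(\G,\mathcal D)\ge(1-6\gamma)\frac{\log\log K}{\log K}.
\]
\end{lemma}

\section{Implications for Performance Evaluation}
\label{sec:impl}

\begin{table}[ht]
\centering
\small
\begin{tabular}{lcc}
\toprule
Regime & $U_1^*$ & $S^*$\\
\midrule
$\Delta\delta^2\ge(2+\epsilon)\log T$ & $1$ & $1$\\
$\Delta\delta^2\sim2r\log T$, $0<r<1$ & $1/3$ & $\log\log T/(\kappa(r)\log T)$\\
$(2+\epsilon)L_{k+1}\le\Delta\delta^2\le(2-\epsilon)L_k$, $k\ge2$ & $1/(2k+1)$ & $2\log\log T/\log T$\\
$\Delta$ fixed & $1/(2\log^*T)$ & $2\log\log T/\log T$\\
\bottomrule
\end{tabular}
\caption{Optimal worst-case scores under Assumption~\ref{as:iid}, up to factors $1+o(1)$}
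\label{tab}
\end{table}

Table~\ref{tab} limits every possible refinement of DCI. Once $\Delta\delta^2\le(2-\epsilon)\log T$, no procedure can guarantee an expected USCM above $\frac13+o(1)$. If its FPR is at most $0.1$, the nominal level used by \citet{wls}, the ceiling is $0.05+o(1)$. More generally, Theorem~\ref{thm:plateau}(b) gives the limiting Pareto frontier between FPR and worst-case USCM over all procedures. On the $k$th plateau it is a line of slope $1/(2k)$ that becomes flat at $\alpha=2k/(2k+1)$. These are worst-case limits, so they do not conflict with higher averages over a particular simulation design.

The weighted metric might seem easier, since it discounts the segments that are hard to find. In the last three regimes of the table it is much harder, with $S^*/U_1^*\to0$. Undetectable short segments carry almost no weight, but they cut the long segments into pieces of unknown length.

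\section{Conclusion}
\label{sec:conc}

For Gaussian noise and a fixed minimum jump, we have found matching asymptotic bounds for both covering metrics in the regimes of Table~\ref{tab}. The optimal procedures are randomized and use $\delta$, and their purpose is to show that the bounds are exact. The deeper plateaus appear only at sample sizes far beyond practice. We have not determined the scores at the transitions $\Delta\delta^2\sim2L_k$, nor when $\delta$ varies with $T$.

\appendix
\section{Proofs of theorems}
\label{app}

\subsection{Proof of Lemma~\ref{lem:hide}}
\begin{proof}
Both laws are products over the $n$ intervals and the remaining coordinates. On one interval, the likelihood ratio $\Lambda$ is the average of $Q$ independent copies of $Y=\exp(\sqrt\ell\,\delta Z-\ell\delta^2/2)$, with $Z\sim N(0,1)$. For independent centered variables and $1\le p\le2$, we have $E|\sum X_i|^p\le2\sum E|X_i|^p$ \citep{vbe}. Since $|Y-1|^p\le Y^p+1$ and $EY^p=e^{p(p-1)\ell\delta^2/2}\ge1$,
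\[
E(\sqrt\Lambda-1)^2\le E\min(|\Lambda-1|,|\Lambda-1|^2)\le E|\Lambda-1|^p\le4Q^{1-p}e^{p(p-1)\ell\delta^2/2}.
\]
The left side is the squared Hellinger distance, which is subadditive over products and bounds $\mathrm{TV}^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nest}}
\begin{proof}
\emph{Construction.} Put $M=m^2$, $g_j=\lfloor\ell_{j-1}/M\rfloor$ and $Q_j=\lfloor g_j/\ell_j\rfloor-2$. We have $M\le\ell_j\le a\log\ell_{j-1}$. Hence, for $m_0$ large and $1\le j\le k$,
\[
g_j\ge3\ell_j\ge M,\qquad Q_j\ge\ell_{j-1}/(2a\log\ell_{j-1})^2.
\]
The only bump of level $0$ is $(0,T]$. Given a bump of level $j-1$, divide its first $Mg_j$ points into $M$ \emph{slots of level $j$}, each of length $g_j$, numbered $1,\dots,M$. Divide the first $(Q_j+2)\ell_j$ points of each slot into pieces of length $\ell_j$. Independently in each slot, choose a uniformly random piece other than the first and the last. The chosen pieces are the bumps of level $j$.

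Let $B_j$ be the union of the $M^j$ bumps of level $j$. For $s=1,\dots,m$, let $B_{j,s}$ be the union of those whose slot number is congruent to $s$ modulo $m$. Define
\[
\mu^{(j)}=\delta\sum_{i=1}^j\mathbf 1_{B_i},\qquad \mu^{(j,s)}=\mu^{(j-1)}+\delta\mathbf 1_{B_{j,s}}.
\]
All these vectors belong to $\Theta$, and $\mu^{(0)}=0$.

\emph{Reduction to one data set.} Condition on the choices that define $\mu^{(j,s)}$. Pass from $\mu^{(j,s)}$ to $\mu^{(k)}$ by adding the missing bumps one level at a time. Given all earlier choices, Lemma~\ref{lem:hide} applies at level $i$ with $n\le M^k\le\ell_i$. Choose $p\in(1,2]$ with $pa\delta^2/2<1$. The squared distance at this step is at most
\[
4\ell_iQ_i^{1-p}\ell_{i-1}^{(p-1)pa\delta^2/2}\le\ell_{i-1}^{-2c}\le\exp(-2cm^{2k}/a),
\]
for some $c=c(a,\delta)>0$ and $m_0$ large. The distances therefore sum to at most $k\exp(-cm^{2k}/a)$, which is at most $1/m$ for all $k$ if $m_0$ is large.

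So the pairs $(\mu^{(j,s)},\mu^{(j,s)}+\varepsilon)$ and $(\mu^{(j,s)},\mu^{(k)}+\varepsilon)$ are within $1/m$ in total variation. The same holds with $\mu^{(0)}$ in place of $\mu^{(j,s)}$. Let $\G'$ be the output of the procedure on $\mu^{(k)}+\varepsilon$. Then
\begin{equation}\label{eq:red}
u_0+2ku\le E\Big[\USCM(\G(0),\G')+\frac2m\sum_{j=1}^k\sum_{s=1}^m\USCM(\G(\mu^{(j,s)}),\G')\Big]+\frac{2k+1}m.
\end{equation}

\emph{A deterministic bound.} We bound the bracket for any realization of the bumps and any partition $\G'$. Let $\nu$ be the uniform probability on $B_k$. Each bump or slot of level $j$ has mass $M^{-j}$. In the list of $2k+1$ scales
\[
\ell_0,\ mg_1,\ \ell_1,\ mg_2,\ \dots,\ mg_k,\ \ell_k,
\]
each entry is at least $m$ times the next. For a scale $h$, let $Z(h)$ be the union of the cells $C$ with $h/\sqrt m<|C|<h\sqrt m$. These $2k+1$ sets are disjoint.

A \emph{gap} of $B_{j,s}$ is the interval between two consecutive bumps of $B_{j,s}$ that lie in the same bump of level $j-1$. We claim that
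\begin{equation}\label{eq:key}
J(A,\G')\le\frac{\nu(A\cap Z(h))}{\nu(A)}+\frac3{\sqrt m}
\end{equation}
if $A$ is a bump of level $j$ and $h=\ell_j$, or if $A$ is a gap of $B_{j,s}$ and $h=mg_j$. In both cases $h/2\le|A|\le2h$, so a cell $C$ outside $Z(h)$ has $J(A,C)\le2/\sqrt m$. For the other cells, it suffices to show that
\[
\frac{|A\cap C|}{|A|}\le\frac{\nu(A\cap C)}{\nu(A)}+\frac3m.
\]
For a bump of level $k$ the two ratios are equal. A bump of level $j<k$ consists of $M$ slots of equal length and mass, and a remainder shorter than a slot. If $A\cap C$ contains exactly $i$ whole slots, the first ratio is at most $(i+3)/M$ and the second is at least $i/M$. A gap consists of $m-1$ whole slots and two partial slots of zero mass. There the first ratio is at most $(i+2)/(m-1)$ and the second is at least $i/(m-1)$. This proves \eqref{eq:key}.

Put $n=mM^{j-1}$. The vector $\mu^{(j,s)}$ has $1+2\sum_{i=1}^{j-1}M^i+2n\ge2n$ segments. They comprise the $n$ bumps of $B_{j,s}$, the $(m-1)M^{j-1}$ gaps, and at most $6n/m$ others. Each gap has mass $(m-1)/(mn)$. By \eqref{eq:key},
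\[
2\,\USCM(\G(\mu^{(j,s)}),\G')\le\frac1n\sum_{\text{bumps }A\text{ of }B_{j,s}}J(A,\G')+\frac m{m-1}\nu(Z(mg_j))+\frac3{\sqrt m}+\frac6m.
\]
Averaging over $s$ turns the first term into an average over all bumps of level $j$. Using \eqref{eq:key} again,
\[
\frac2m\sum_{s=1}^m\USCM(\G(\mu^{(j,s)}),\G')\le\nu(Z(\ell_j))+\nu(Z(mg_j))+\frac{14}{\sqrt m}.
\]
Also $\USCM(\G(0),\G')\le\nu(Z(\ell_0))+3/\sqrt m$. Since the sets $Z(h)$ are disjoint, the bracket in \eqref{eq:red} is at most $1+17k/\sqrt m$. This proves the first assertion. If the FPR is at most $\alpha$, then $u_0\ge\max(u,1-\alpha)$, which gives \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Take $H_1$ so large that $8b\le h\le H-1$. Call a segment \emph{faulty} if one of the first $\lceil H\rceil$ or last $\lceil H\rceil$ blocks contained in it has a color different from its own. With $\theta=x^{-\gamma}$, the value of $\mu$ on a segment lies within $\theta\delta$ of a color boundary with probability at most $2\theta$. A block average has variance at most $c_2/b$. So a segment is faulty with probability at most
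\[
2\theta+4\lceil e^x\rceil\exp\{-\delta^2x^{1+\gamma}/(2c_2)\}=O(x^{-\gamma}).
\]
If a segment is shorter than $H$ and is not faulty, all blocks contained in it have its color. This already gives the claim about the FPR.

Consider a run counted by $N(h,H)$. Let $A^-$ and $A^+$ be the segments of length at least $h$ just before and just after it. Call the run \emph{clean} if no segment of any length from $A^-$ to $A^+$, inclusive, is faulty. If $A^-$ or $A^+$ does not exist, extend this range to the corresponding end of the sample. A faulty segment spoils at most three runs.

Take a clean run and a segment $A$ in it. The blocks contained in $A$ lie in one cell $C=(u,v]$, with $|C|\ge h-2b$. All blocks of $C$ have the color of $A$, while the last block of $A^-$ and the first block of $A^+$ do not. So $C$ lies strictly between those two blocks. In particular, different clean runs give different cells.

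Call $0$, $T$ and the change points \emph{boundaries}. Suppose that no boundary is within distance $b$ of $v$. Then the two blocks adjacent to the cut $v$ lie in one segment. That segment lies strictly between $A^-$ and $A^+$, so it is shorter than $H$ and is not faulty. The two blocks then have the same color, a contradiction. The same argument applies to $u$.

Let $\pi$ map each point to its nearest boundary, breaking ties to the left, and put $\tilde C=(\pi(u),\pi(v)]$. Since $\pi$ is nondecreasing, the sets $\tilde C$ from different clean runs are disjoint unions of segments. Moreover,
\[
\sum_{A'\in\G,\ A'\subset\tilde C}J(A',C)\ge\frac{|\tilde C\cap C|}{|\tilde C\cup C|}\ge\frac{|C|-2b}{|C|+2b}\ge1-\frac{4b}h.
\]
If $F$ segments are faulty, it follows that $\sum_{A'\in\G}J(A',\mathcal R_H)\ge N(h,H)-3F-4b|\G|/h$. Take expectations and use $b/h=O(x^{-\gamma})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}
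\begin{proof}
Let $R_j$ be the number of runs in the list of segments of length at least $h_j$. Deleting a string of equal consecutive colors from a list lowers the number of runs by at most two. Adjacent segments differ by at least $\delta$, so they have different colors, and the full list has $|\G|$ runs. Hence $|\G|\le R_k+2n_k$.

From the $j$th list, delete the $N(h_j,h_{j-1})$ runs that contain no segment of length at least $h_{j-1}$. Every remaining run contains such a segment, so deleting the remaining shorter segments does not change the number of runs. Thus $R_j\le R_{j-1}+2N(h_j,h_{j-1})$ for $j\ge2$. Finally, $R_1=N(h_1,h_0)$ because $h_0>T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:energy}}
\begin{proof}
Project the vector $(\sqrt b\,\bar y_i)$ orthogonally to the constants. This gives the stated law, with $\|v\|^2=b\sum_i(\bar\mu_i-c)^2$ and $c=\bar\mu_W$. Put $\theta=d^{-1/8}$. At most $2wb/d+1$ change points fall in $W$. So, for large $d$, at least $w$ of its blocks are each contained in a segment. If all such blocks have $|\bar\mu_i-c|>\theta\delta$, then $\|v\|^2\ge wb\theta^2\delta^2\ge d\delta^2$.

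Otherwise, some segment $A$ that meets $W$ has a value within $\theta\delta$ of $c$. Let $A'$ be its neighbor in the direction of the change at $\eta$. Either $A'$ lies between $A$ and that change, and so lies in $W$, or that change separates $A$ from $A'$. In both cases $|A'\cap W|\ge d-b$, so $A'$ contains blocks of $W$ of total length at least $d-3b$. Its value differs from $c$ by at least $(1-\theta)\delta$. Hence $\|v\|^2\ge(1-\theta)^2(d-3b)\delta^2$.
\end{proof}

We use this lemma with two standard facts. For $z\ge0$ and $Z\sim N(0,1)$,
\begin{equation}\label{eq:tails}
P(\|\xi\|>\sqrt{2w}+z)\le e^{-z^2/2},\qquad P(\|v+\xi\|>z)\ge P(\|v\|+Z>z).
\end{equation}
The first is Gaussian concentration, and the second follows by projecting on $v$.

\subsection{Proof of Lemma~\ref{lem:fine}}
\begin{proof}
We have $d\le\Delta$, $b=o(d)$, $d=o(wb)$, $wb=o(T)$ and $w=o(\log H)$. Say that a grid point $ib$ \emph{passes} if $X(W_i)$ exceeds the threshold in Definition~\ref{def:F}. Let $A=(\eta,\eta']$. Each of the following events has probability $1-o(1)$, uniformly.

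(i) Every block that is contained in $A$ or in a neighbor of $A$, and lies within $3wb$ of $\eta$ or $\eta'$, has the color of its segment. There are $O(w)$ such blocks. Arguing as in Lemma~\ref{lem:round} with $\theta=b^{-1/4}$, the failure probability is at most $6b^{-1/4}+O(w)e^{-\delta^2\sqrt b/2}$.

(ii) Every grid point within $b$ of an end of $A$ that is a change point passes. There are $O(1)$ such points. Change points lie in $[d,T-d]$, so the corresponding windows satisfy the last condition of Lemma~\ref{lem:energy}, even after shifting. Thus $\|v\|^2\ge(2+\epsilon-o(1))\log H$, and \eqref{eq:tails} applies.

(iii) No grid point whose window is contained in $A$ passes. By \eqref{eq:tails}, the failure probability is at most $(H/b+1)/H$.

Suppose that all three events hold. Neighboring segments have different colors. So, by (i), a cut is flagged within $b$ of each end of $A$ that is a change point, and by (ii) it is kept. Now take a grid point in $[\eta+b,\eta'-b]$. If its window lies in $A$, it does not pass. Otherwise it is within $2wb$ of an end of $A$, and by (i) it is not flagged. Hence some cell has its ends within $b$ of those of $A$, and $J(A,\mathcal F_H)\ge(d-2b)/(d+2b)\to1$. The claim about the FPR is (iii) with $A=(0,T]$.
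\end{proof}

\subsection{Proof of Theorem~\ref{thm:plateau}}
\begin{proof}
Part (a) is Lemma~\ref{lem:fine} with $H=T$.

For the upper bound in (b), choose $a$ with $2-\epsilon<a\delta^2<2$. Then $\ell_j\sim aL_j$ for $1\le j\le k$, so Proposition~\ref{prop:nest} applies for each fixed $m\ge m_0$ and all large $T$. Let $T\to\infty$ and then $m\to\infty$ in \eqref{eq:upper}.

For the lower bound, choose $\gamma>0$ with $(2+\epsilon/2)(1+4\gamma)<2+\epsilon$, and choose $0<\beta<\min\{\alpha,2k/(2k+1)\}$. The sequence \eqref{eq:h} has $\log h_k\sim(1+4\gamma)L_{k+1}$. Hence Lemma~\ref{lem:fine} applies to $\mathcal F_{h_k}$, defined with $\epsilon/2$ in place of $\epsilon$. Use the algorithm of Section~\ref{ssec:alg}. Its FPR is at most $\beta+o(1)$, which is eventually below $\alpha$. Since $1-\beta\ge\beta/(2k)$, Lemmas~\ref{lem:round} and~\ref{lem:fine} give, uniformly over $\Theta$,
\[
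E\sum_{A\in\G}J(A,\hat\G)\ge\frac\beta{2k}\,E\Big[N(h_1,h_0)+2\sum_{j=2}^kN(h_j,h_{j-1})+2n_k\Big]-o(1)|\G|.
\]
By Lemma~\ref{lem:count}, the bracket is at least $|\G|$. Let $\beta$ increase to its upper limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:star}}
\begin{proof}
Put $n=\log^*T$.

\emph{Upper bound.} The noise has the law of $\sqrt{c_1}\,\xi+\xi'$, where $\xi$ is standard Gaussian and $\xi'$ is an independent Gaussian vector. A randomized procedure can add $\xi'$ itself. After rescaling $\delta$, it therefore suffices to work under Assumption~\ref{as:iid}.

Take $a=\delta^{-2}$ and $c=\min(1,a/2)$. If $\ell_{j-1}\ge cL_{j-1}$, then $\ell_j\ge aL_j+a\log c-1$. By induction, $\ell_j\ge cL_j$ as long as $L_j$ exceeds a constant that depends on $\delta$. Fix $\epsilon\in(0,1)$, and set $k=\lfloor(1-\epsilon)n\rfloor$ and $m=n^4$. Since $L_{n-1}>1$, the number $L_k$ exceeds a tower of $n-k-1\ge\epsilon n-1$ exponentials. For large $n$, this gives $\ell_j\ge cL_k\ge\max(\Delta,n^{8n})$ for all $j\le k$. Now \eqref{eq:upper} yields $U^*_\alpha\le\alpha/(2k)+10/n^2$, and $\epsilon$ is arbitrary.

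\emph{Lower bound.} Take $\gamma=1/4$ in \eqref{eq:h}, so that $x_j=\log h_j$ satisfies $x_j=2\log x_{j-1}$. Fix $H_0\ge\max(H_1,e^{30})$, and let $k$ be the first index with $h_k\le H_0$. By induction, $x_j\le4L_{j+1}$ as long as $j\le k$ and $L_{j+1}\ge2$. The last $j$ with $L_{j+1}\ge2$ satisfies $j<n$ and $4L_{j+1}<4e^2<30$. Hence $k\le n$.

For $1\le j\le k$ we have $x_{j-1}>\log H_0$ and $x_j\le x_{j-1}/2$. Therefore $\sum_{j=1}^kx_{j-1}^{-1/4}\le7(\log H_0)^{-1/4}$. The partition $\mathcal S$ into singletons has $J(A,\mathcal S)\ge1/H_0$ whenever $|A|<h_k$. Writing $u(\cdot)$ for expected USCM at a given $\mu\in\Theta$, Lemmas~\ref{lem:round} and~\ref{lem:count} give
\[
u(\mathcal R_{h_0})+2\sum_{j=1}^{k-1}u(\mathcal R_{h_j})+2H_0\,u(\mathcal S)\ge1-14c_0(\log H_0)^{-1/4}.
\]
Fix $\beta\in(0,\alpha)$ and put $q=\beta/(2n+2H_0)$. Return each of $\mathcal R_{h_1},\dots,\mathcal R_{h_{k-1}}$ with probability $2q$, return $\mathcal S$ with probability $2H_0q$, and otherwise return $\mathcal R_{h_0}$. The last choice has probability at least $1-\beta$, which exceeds $q$ for large $T$. The FPR is at most $\beta+o(1)$, and the expected USCM is at least $q\{1-14c_0(\log H_0)^{-1/4}\}$. Multiply by $2n$, let $T\to\infty$, and then let $H_0\to\infty$ and $\beta\uparrow\alpha$.
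\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}
\begin{proof}
Suppose first that $r>0$. Use the windows of Lemma~\ref{lem:energy} with $d=\Delta$. They have length $\omega=2wb=T^{o(1)}$. Put $q=\min(4r,1)$, and say that a window \emph{fires} if $X(W)>\sqrt{2w}+\sqrt{2q\log T}$. A window on which $\mu$ is constant fires with a known probability $p_0\le T^{-q}$. Every window fires with probability at least $p_0$, because noncentral chi-square laws increase stochastically in the noncentrality. By Lemma~\ref{lem:energy} and \eqref{eq:tails}, a window centered at a change point fires with probability at least a known number
\[
p_1=T^{-(\sqrt q-\sqrt r)^2+o(1)},
\]
and $p_0=o(p_1)$. If $r=0$, use instead the windows $\{t,t+1\}$, so that $\omega=2$, and let one fire if $|y_{t+1}-y_t|>1$. The three statements on firing then hold with constants $p_1>p_0$.

Put $\Gamma=(T^{\kappa'}/\omega-1)(p_1-p_0)$. Group the windows contained in a dyadic interval $I$ by their starting point modulo $\omega$. Windows in one group are disjoint, so they fire independently. Reject $I$ if in some group, with $n$ windows say, more than $np_0+\Gamma/2$ fire.

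If $\mu$ is constant on $I$, each count has mean $np_0$. If $I$ meets more than $T^{\kappa'}+1$ segments, then at least $T^{\kappa'}-\omega$ windows in $I$ are centered at change points. Some count then has mean at least $np_0+\Gamma$. In either case, the Chernoff bounds show that the count falls on the wrong side of its threshold with probability at most
\[
\exp\Big\{-\frac{\Gamma^2}{8(Tp_0+\Gamma)}\Big\}.
\]
For $r>0$ we have $\kappa(r)=(\sqrt q-\sqrt r)^2+(1-q)/2$. Hence $\Gamma=T^{\kappa'-\kappa(r)+(1-q)/2+o(1)}$, while $Tp_0\le T^{1-q}$. For $r=0$, $\Gamma$ has order $T^{\kappa'}$ with $\kappa'>1/2$. In both cases the bound is eventually at most $\exp(-T^c)$ for some $c>0$. A union bound over at most $2T$ intervals and $\omega$ groups completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scale}}
\begin{proof}
All estimates are uniform as $K\to\infty$. If $|A|<2D^{1-\gamma}$, the singleton option alone gives $EJ(A,\mathcal D)\ge\gamma D^{\gamma-1}/2\ge(\log_2D)/D$. For the other segments, condition on the splitting option.

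The maximal accepted intervals form a partition $\mathcal P$ of $(0,T]$. Let $A^\circ$ be the part of $A$ covered by those $I\in\mathcal P$ with $|I|\le KD|A|$. Each $I$ meets at most $K$ segments, so
\begin{equation}\label{eq:lost}
\sum_{A\in\G}|A\setminus A^\circ|\le\sum_{I\in\mathcal P}K\frac{|I|}{KD}=\frac TD.
\end{equation}
A dyadic interval inside $A$ is accepted, so it lies in one member of $\mathcal P$. It is therefore contained in $A^\circ$ or disjoint from it.

Let $|A|\ge2D^{1-\gamma}$. Call a dyadic interval \emph{eligible} if it lies in $A^\circ$ and its length $h$ satisfies $|A|D^{\gamma-1}\le h\le|A|D^{-\gamma}$. This range contains at least $(1-2\gamma)\log_2D-1$ powers of two, all at least $2$. The eligible intervals of each length cover at least $|A^\circ|-2|A|D^{-\gamma}$ points. Their depths are at most $\log_2(KD^2)\le(1-\gamma)D$. An eligible interval of depth $i$ is a cell with probability
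\[
\frac1{D-i}\prod_{l=0}^{i-1}\Big(1-\frac1{D-l}\Big)=\frac1D.
\]
Two distinct eligible intervals are both cells with probability at most $(\gamma D)^{-2}$, since their own coins are independent.

A cell $C\subset A$ has $|A|J(A,C)=|C|$. Apply the inequality $\max_ia_i\ge\sum_ia_i-\sum_{i<j}\min(a_i,a_j)$ to the lengths of the eligible cells. The sum over pairs has expectation at most
\[
(\gamma D)^{-2}\sum_{h\le h'}h\,\frac{|A|}h\,\frac{|A|}{h'}\le4\gamma^{-2}|A|D^{-1-\gamma},
\]
where $h,h'$ run over the allowed lengths. Hence
\[
E\,|A|J(A,\mathcal D)\ge\frac{(1-2\gamma)\log_2D-1}D\big(|A^\circ|-2|A|D^{-\gamma}\big)-4\gamma^{-2}|A|D^{-1-\gamma}.
\]
Multiply by the probability $1-\gamma$ of the splitting option, sum over segments using \eqref{eq:lost}, and add the short segments. This gives
\[
E\,\SCM(\G,\mathcal D)\ge\{(1-\gamma)(1-2\gamma)-o(1)\}\frac{\log_2D}D .
\]
Finally, $(\log_2D)/D\sim(1-\gamma)^2\log\log K/\log K$ and $(1-\gamma)^3(1-2\gamma)\ge1-5\gamma$.
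\end{proof}

\subsection{Proof of Theorem~\ref{thm:scm}}
\begin{proof}
\emph{Lower bounds.} For $S^*$, combine Lemmas~\ref{lem:test} and~\ref{lem:scale} with $K=T^{\kappa'}+1$, and then let $\gamma\downarrow0$ and $\kappa'\downarrow\kappa(r)$. For $S^{\mathrm{blind}}$, accept every dyadic interval and apply Lemma~\ref{lem:scale} with $K=T$.

\emph{Upper bounds.} For an integer $D\ge1$, define
\[
\phi(z)=\min(1,3/z)\,\mathbf 1\{z\ge1/D\},\qquad
\Psi_n(\G')=\sum_{C\in\G'}\frac{|C|}T\,\phi\Big(\frac{n|C|}T\Big)\in[0,1].
\]
Suppose that $\G$ has at most $3n$ segments, each of length at most $3T/n$. If $|C|<T/(nD)$, then $|A|J(A,C)\le|C|<T/(nD)$. For every other cell,
\[
|A|J(A,C)\le|A\cap C|\min(1,|A|/|C|)\le|A\cap C|\,\phi(n|C|/T).
\]
Summing over segments gives
\begin{equation}\label{eq:one}
\SCM(\G,\G')\le3/D+\Psi_n(\G').
\end{equation}
For every $z>0$ we have $\sum_{i\in\mathbb Z}\phi(2^iz)\le\log_2(3D)+3$. So every partition $\G'$ satisfies
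\begin{equation}\label{eq:avg}
\frac1D\sum_{i=1}^D\big\{3/D+\Psi_{2^i}(\G')\big\}\le\frac{\log_2D+8}D.
\end{equation}

For a blind procedure, take $D=\lfloor\log_2(T/\Delta)\rfloor\sim\log_2T$. For each $n=2^i$ with $1\le i\le D$, some $\mu\in\Theta$ has $n$ segments whose lengths differ by at most one. The output has the same law for all of these means. Thus \eqref{eq:one} and \eqref{eq:avg} give $S^{\mathrm{blind}}\le(1+o(1))\log\log T/\log T$.

For a general procedure, fix $0<\kappa'<\kappa(r)$ and take $D=\lfloor\kappa'\log_2T\rfloor$. For $n=2^i$ with $1\le i\le D$, form $n$ consecutive slots of length $g=\lfloor T/n\rfloor$. In each, place one bump of height $\delta$ and length $\Delta$ at one of $Q=\lfloor g/\Delta\rfloor-2$ interior positions, as in Proposition~\ref{prop:nest}. The resulting mean belongs to $\Theta$. It has $2n+1$ segments, each of length at most $2g+n\le3T/n$. By Lemma~\ref{lem:hide}, the distance between the law of the data and that of pure noise satisfies, uniformly in $i$,
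\[
\mathrm{TV}^2\le T^{\,p\kappa'-(p-1)(1-pr)+o(1)}.
\]
Take $p=2$ if $r\le1/4$ and $p=r^{-1/2}$ otherwise. Then $(p-1)(1-pr)=p\kappa(r)$, so eventually $\mathrm{TV}\le T^{-c}$ for some $c>0$.

By \eqref{eq:one}, the worst-case expected SCM is at most $3/D+E_0\Psi_{2^i}(\hat\G)+T^{-c}$ for every $i$, where $E_0$ is expectation under $\mu=0$. Averaging over $i$ and using \eqref{eq:avg} gives
\[
S^*\le(1+o(1))\frac{\log\log T}{\kappa'\log T}.
\]
Let $\kappa'\uparrow\kappa(r)$.
\end{proof}

\end{document}
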